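# Global Convergence of Adaptive Candidate Thompson Sampling on Continuous Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Candidate Thompson Sampling (ACTS; Fan and Pleiss, 2026) places its candidate points in the orthant selected by a sampled gradient at the incumbent. Its existing guarantee confines all candidates to a fixed finite net and promises one query near the maximizer, with no rate. We remove the net. For almost every objective drawn from the Gaussian process prior, we prove that the incumbent converges, and we determine its possible limits exactly. They are the global maximizer and those boundary local maximizers that are optimal on their own face of the domain. When the limit is interior, the simple regret is $t^{-2/d+o(1)}$, and this exponent is exact. The boundary exception is real: in every dimension $d\ge2$, with positive probability ACTS never queries some neighbourhood of the maximizer. Searching the whole domain in a vanishing fraction of rounds removes the exception.

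## 1 INTRODUCTION

Thompson sampling (TS) for Bayesian optimization is usually implemented by maximizing a posterior sample over finitely many candidate points. Fan and Pleiss (2026) proposed ACTS, which first samples the gradient at the incumbent and then draws candidates only from the matching orthant. This discards most of the domain in each round, so one must ask whether the method still optimizes globally.

Their Theorem 1 gives a positive answer when all candidates lie in a fixed finite $\epsilon$-net and the noise is bounded: almost surely, some query falls within $\epsilon$ of the maximizer. The net drives that result. Function values on a finite set never determine a gradient, so every orthant keeps a probability bounded away from zero. With fresh candidates from a continuous domain, the gradient can be learned and this source of exploration disappears.

We analyze ACTS on $[0,1]^d$ with fresh candidates, Gaussian noise and smooth objectives. Theorem 1 gives a necessary and sufficient condition for almost sure convergence of the incumbent to the global maximizer, together with an exact rate exponent. Theorem 2 shows that unconditional consistency is false without the net, and Corollary 1 restores it by a small modification. Proposition 1 also strengthens the original theorem under its own assumptions.

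## 2 BACKGROUND

The goal is to maximize $F$ over $\mathcal X=[0,1]^d$ from observations $y_i=F(x_i)+\sigma\xi_i$. Given the data $\mathcal D_t=(x_i,y_i)_{i\le t}$, the prior $\mathcal{GP}(0,k)$ yields a posterior with mean $\mu_t$ and standard deviation $\sigma_t(\cdot)$. We write $\mathcal H$ for the reproducing kernel Hilbert space of $k$ and $\bar\Phi$ for the standard normal tail.

**ACTS.** Let $Y_t=\max_{i\le t}y_i$. As in Algorithm 1 of Fan and Pleiss, the incumbent $z_t$ is the point where $Y_t$ was observed. Round $t$ draws $f_t$ from the posterior, sets $s_t=\operatorname{sign}\nabla f_t(z_t)$, and forms the cone
$$Q(z_t,s_t)=\{x\in\mathcal X:\ s_{t,j}(x_j-z_{t,j})\ge0\text{ for all }j\}.$$
It draws $M$ candidates from the cone and takes $x_{t+1}$ to be the one with the largest $f_t$. Sampling the gradient first and the candidate values afterwards gives the same law.

**Critical and Terminal Points.** Let $I(x)=\{j:0<x_j<1\}$. The *face of $x$* consists of the points of $\mathcal X$ that agree with $x$ outside $I(x)$. Call $x$ *critical* if $\partial_jF(x)=0$ for all $j\in I(x)$. A $C^2$ function is *regular* if:

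1. at each critical point $x$, the Hessian block indexed by $I(x)$ is nonsingular;
2. at each critical point $x$, $\partial_jF(x)\ne0$ for all $j\notin I(x)$;
3. distinct critical points have distinct values.

A regular function has finitely many critical points and a unique maximizer $x^*$.

Call $x$ *terminal* if it maximizes $F$ over its face and $\partial_jF(x)$ points out of $\mathcal X$ for every $j\notin I(x)$. The set $\mathcal S(F)$ of terminal points contains $x^*$. Its other elements are local maximizers on the boundary.

**Other Convergence Results.** Regret bounds for TS with Gaussian processes are known for objectives drawn from the prior (Russo and Van Roy, 2014; Takeno and Iwazaki, 2026) and for fixed objectives (Chowdhury and Gopalan, 2017; Wang et al., 2026). They maximize the sample over the whole domain or a fine grid, and compare the query with $x^*$ or a nearby grid point. This comparison is unavailable for a cone that may exclude $x^*$. Analyses of gradient-based Bayesian optimization give stationarity rather than global optimality (Wu et al., 2023). Consistency for prior-almost every objective is a notion used by Vazquez and Bect (2010) for expected improvement. To our knowledge, the theorem of Fan and Pleiss is the only earlier guarantee for ACTS.

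## 3 CONVERGENCE OF ACTS WITHOUT A NET

**Intuition.** The incumbent moves only when an observation sets a record. Under Gaussian noise, the $n$-th record location follows approximately a Gibbs law on the cone, with inverse temperature of order $\sqrt n$. Near an interior critical point the incumbent therefore fluctuates on the scale $n^{-1/4}$. We show that these fluctuations take the true gradient through all $2^d$ sign patterns, so exploration continues after the gradient is learned. That evaluation noise can act as a temperature is an older idea (Ball et al., 2003).

**Theorem 1 (Informal).** *For almost every objective drawn from the prior, the incumbent converges, and its possible limits are exactly the terminal points. If the limit is interior, then it equals $x^*$, the queries are dense, and the simple regret is $t^{-2/d+o(1)}$.*

In particular, ACTS converges to $x^*$ almost surely whenever $F$ has no suboptimal local maximizer on the boundary. Any number of interior local maxima and saddles is allowed. Appendix A gives the formal statement, most of which also covers fixed objectives in $\mathcal H$.

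**Failure at the Boundary.** Near a vertex that is a local maximizer, the sampled gradient points inward in a given coordinate with probability at most $t^{-1+o(1)}$. In the trapped runs that we construct, it does so in two coordinates at once only finitely often.

**Theorem 2 (Informal).** *For the squared exponential prior and every $d\ge2$, with positive probability all queries of ACTS stay a positive distance from $x^*$.*

**Restoring Consistency.** Interleaving global steps is a standard remedy (e.g. Bull, 2011). Here a fraction $(\log t)^{-3}$ of the rounds is enough.

**Corollary 1.** *Assume C1–C4 of Appendix A. Replace the cone by $\mathcal X$ in a deterministic set $R$ of rounds with $\sum_{t\in R}(\log t)^2/t=\infty$. Then $z_t\to x^*$ almost surely.*

**Comparison with the Finite Net.** In the original setting, a single visit can be improved to a geometric tail and a positive frequency of visits.

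**Proposition 1.** *Under assumptions A1–A6 of Fan and Pleiss, there is $p>0$ such that, in every round, each net point is queried with conditional probability at least $p$. Hence $T$ rounds all miss the $\epsilon$-ball around a given maximizer with probability at most $(1-p)^T$.*

## 4 DISCUSSION

On a net, ACTS explores because its gradient stays uncertain. On a continuous domain it explores because its incumbent keeps moving around a critical point. A boundary blocks that movement, which explains both theorems.

**Limitations and Extensions.** Theorems 1 and 2 need smooth objectives, whereas the net result needs only bounded ones. We treat fixed hyperparameters, uniform candidates and the best-observation incumbent, without sparse masks or trust regions. The rate is asymptotic and has the same exponent as uniform random search, so it does not explain the finite-budget gains that Fan and Pleiss report. We do not quantify the failure probability in Theorem 2. For a fixed $F\in\mathcal H$, we have not shown that a boundary limit must be terminal.

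## A GLOBAL CONVERGENCE OF ACTS

**Theorem 1.** *Assume:*

- **C1.** *$\mathcal X=[0,1]^d$. The initial design is finite, nonempty, and independent of $F$ and the noise. Each of its points has a density.*
- **C2.** *The $\xi_i$ are independent standard normals. The surrogate uses the true $\sigma>0$ and a fixed kernel.*
- **C3.** *$M\ge1$ is fixed, and the candidates are independent and uniform on the cone.*
- **C4.** *Either* **(P)** *$k$ is squared exponential or Matérn with $\nu>2$, and $F\sim\mathcal{GP}(0,k)$; or* **(R)** *$k$ is squared exponential and $F$ is a fixed regular element of $\mathcal H$.*

*Then the following hold. Under (P), they hold conditionally on $F$, for almost every $F$.*

1. *Almost surely, $z_t$ converges to a critical point $z_\infty$. Under (P), $z_\infty\in\mathcal S(F)$.*
2. *Almost surely on the event that $z_\infty$ is interior, $z_\infty=x^*$, the queries are dense in $\mathcal X$, and*
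$$\min_{i\le t}\|x_i-x^*\|=t^{-1/d+o(1)},\qquad F(x^*)-\max_{i\le t}F(x_i)=t^{-2/d+o(1)}.$$
3. *Each point of $\mathcal S(F)$ equals $z_\infty$ with positive probability.*

*Thus, under (P), $z_t\to x^*$ almost surely if and only if $\mathcal S(F)=\{x^*\}$.*

The proof follows seven lemmas. Lemmas 1–3 describe the samples and the records. Lemmas 4 and 5 give convergence and the boundary signs. Lemma 6, the main step, shows that every orthant recurs. Lemma 7 supplies the converse.

**Standard Tools.** We use two martingale facts (Williams, 1991, Ch. 12).

- **(BC)** Let $E_n\in\mathcal F_{n+1}$ and $p_n=\Pr(E_n\mid\mathcal F_n)$. Almost surely, either $\sum p_n<\infty$ and finitely many $E_n$ occur, or $\sum_{n\le N}\mathbf 1_{E_n}\sim\sum_{n\le N}p_n\to\infty$.
- **(LLN)** A sum of $N$ martingale differences with uniformly bounded variances is almost surely $o(N)$.

Under (P), paths are $C^2$, and $\|F\|_{C^2}$ has all moments by Fernique's theorem. The spectral density is positive, so finitely many distinct evaluations of $F$ and its derivatives up to order two are jointly nondegenerate.

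It follows that $F$ is almost surely regular. A Gaussian field on a box has only nondegenerate critical points on each face if its first and second derivatives are jointly nondegenerate and the latter are Hölder in mean square (Adler and Taylor, 2007, Cor. 11.3.2). This gives condition 1. Conditions 2 and 3 follow from Bulinskaya's lemma (ibid., Lemma 11.2.10): a $C^1$ random map from $\mathbb R^p$ to $\mathbb R^{p+1}$ with locally bounded densities almost surely has no zero. Apply it on open faces to $(\nabla_IF(x),\partial_jF(x))$, and to $(\nabla_IF(x),\nabla_{I'}F(x'),F(x)-F(x'))$ for $x\ne x'$.

**Box Rules.** We will need variants of ACTS. A *box rule* chooses an axis-aligned box $Q_t\subseteq\mathcal X$ of positive volume and a number $M_t\in\{1,M\}$, as functions of $(\mathcal D_t,f_t)$. It then queries the best, according to $f_t$, of $M_t$ uniform candidates in $Q_t$. Lemmas 1–5 concern arbitrary box rules unless stated otherwise.

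Let $\mathcal G_t$ be generated by $F$, $\mathcal D_t$ and the samples up to $f_t$. Let $\Gamma_t(x)$ be the fraction of $Q_t$ on which $f_t<f_t(x)$. Ties have probability zero, so given $\mathcal G_t$ the query has density
$$w_t(x)=M_t|Q_t|^{-1}\Gamma_t(x)^{M_t-1},\qquad x\in Q_t.\tag{1}$$
Considering the event that all candidates are near a point $x\in Q_t$ gives
$$\Pr(\|x_{t+1}-x\|_\infty\le r\mid\mathcal G_t)\ge r^{dM},\qquad r\le1.\tag{2}$$
Constants $c,C>0$ may depend on $F,k,\sigma,d,M$ and may change between lines.

The first two lemmas show that the sample is close to $F$ on the box in nearly all rounds.

**Lemma 1.** *For each $\theta>0$, almost surely for all large $t$, we have $\|f_t\|_{C^2}\le t^\theta$ and $|f_t-F|\le t^\theta(\sigma_t+1/t)$ on $\mathcal X$.*

*Proof.* Conditioning reduces the variance of $f(x)-f(x')$. Hence all $\sigma_t$ are $L$-Lipschitz in $\|\cdot\|_\infty$ for a common $L\ge1$.

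Under (P), $f_t$ has the prior as its marginal law, so Markov's inequality and Borel–Cantelli give the first bound. Given $\mathcal D_t$, we have $f_t(x)-F(x)\sim\mathcal N(0,2\sigma_t^2(x))$. A union bound gives $|f_t-F|\le t^{\theta/2}\sigma_t$ on a grid of mesh $1/t$ for all large $t$. The first bound, with $\theta/2$, and the Lipschitz property extend this to $\mathcal X$.

Under (R), the same argument applies to $f_t-\mu_t$. Indeed, by Anderson's inequality its $C^2$ norm is stochastically smaller than that of a prior draw. For $\mu_t-F$ we use Abbasi-Yadkori (2012, Thm. 3.11). With probability at least $1-\delta$, for all $t$ and all bounded linear functionals $\Lambda$ on $\mathcal H$,
$$|\Lambda(\mu_t-F)|\le\Big(\|F\|_{\mathcal H}+\sqrt{\log\det(I+\sigma^{-2}K_t)+2\log(1/\delta)}\Big)\operatorname{sd}(\Lambda f_t\mid\mathcal D_t),$$
where $K_t$ is the Gram matrix. The log-determinant is $O(\log^{d+1}t)$ (Srinivas et al., 2010, Thm. 5). Apply this to evaluations of derivatives of order at most two, and let $\delta\downarrow0$. ∎

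Call round $t$ *$\alpha$-accurate* if the following hold on $Q_t$:

- $|f_t-F|\le t^{-\alpha}$;
- $|\partial_jf_t-\partial_jF|\le t^{-\alpha}$ for each $j$ such that side $j$ of $Q_t$ has length at least $t^{-\alpha}$.

Put $D=dM+d+2$ and $\alpha_0=1/(10D)$. *Accurate* will mean $\alpha_0$-accurate.

**Lemma 2.** *For $0<\alpha\le\alpha_0$, almost surely only $O(T^{5\alpha D})$ of the first $T$ rounds are not $\alpha$-accurate.*

*Proof.* We count high-variance queries, a device also used by Takeno and Iwazaki (2026) and Wang et al. (2026). Suppose $N$ earlier queries lie within distance $r$ of $x$. Predicting $f(x)$ by the average of their observations shows that $\sigma_t(x)\le Lr+\sigma/\sqrt N$.

For $\eta\le1$, partition $\mathcal X$ into cells of side at most $\eta/(4L)$. Each cell receives at most $16\sigma^2\eta^{-2}+1$ queries with $\sigma_t(x_{t+1})>\eta/2$. There are thus at most $C\eta^{-d-2}$ such queries in total. By (2), a round with $\sup_{Q_t}\sigma_t>\eta$ produces one with probability at least $(\eta/2L)^{dM}$. So the expected number of these rounds is at most $C\eta^{-D}$.

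Markov's inequality on dyadic blocks now shows that $\sup_{Q_t}\sigma_t\le t^{-4\alpha}$ in all but $O(T^{5\alpha D})$ of the first $T$ rounds. When this bound holds and $t$ is large, Lemma 1 with $\theta=\alpha/4$ gives $|f_t-F|\le2t^{-15\alpha/4}$ on $Q_t$. A finite difference with step $t^{-2\alpha}$ then bounds the derivative errors by $O(t^{-7\alpha/4})$. ∎

Next we describe the records. Let $t_1<t_2<\cdots$ be the *record rounds*, those with $y_{t+1}>Y_t$. There are infinitely many, since $Y_t\sim\sigma\sqrt{2\log t}$. A superscript $(n)$ denotes the value in round $t_n$, so $z^{(n+1)}=x_{t_n+1}$. The rounds $t_{n-1}<t\le t_n$ share the incumbent $z^{(n)}$ and form *epoch $n$*.

Let $\mathcal R_n$ be generated by $F$, $t_n$, $\mathcal D_{t_n}$ and the samples up to $f_{t_n}$. Put $\beta_n=Y^{(n)}/\sigma^2$.

**Lemma 3.** *Given $\mathcal R_n$, the point $z^{(n+1)}$ has density*
$$q_n(x)\propto w^{(n)}(x)\,\bar\Phi\big((Y^{(n)}-F(x))/\sigma\big).\tag{3}$$
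*For $\beta_n\ge0$, this is within constant factors of the density proportional to $w^{(n)}e^{\beta_nF}$. Almost surely:*

- *(a) $\beta_n\sim\sqrt{2n}/\sigma$, and both $t_n$ and $t_n-t_{n-1}$ are $e^{n+o(n)}$;*
- *(b) all but finitely many record rounds are accurate;*
- *(c) $F(z^{(n+1)})\ge\max_{Q^{(n)}}F-o(1)$.*

*Proof.* The event $\{t_n=t\}$ is the intersection of a $\mathcal G_t$-measurable event with $\{y_{t+1}>Y_t\}$. Bayes' rule gives (3). The function $\psi=-\log\bar\Phi$ satisfies $\psi'(u)=u+O(1)$ on any half-line $u\ge-C$, which gives the comparison with $e^{\beta_nF}$.

(a) Given $\mathcal R_n$ and $z^{(n+1)}$, the new record is a normal variable conditioned to exceed $Y^{(n)}$. As in classical record theory (Resnick, 1987, Ch. 4), the variables
$$\psi\Big(\tfrac{Y^{(n+1)}-F(z^{(n+1)})}{\sigma}\Big)-\psi\Big(\tfrac{Y^{(n)}-F(z^{(n+1)})}{\sigma}\Big)=\int_{Y^{(n)}}^{Y^{(n+1)}}\Big(\frac y{\sigma^2}+O(1)\Big)dy$$
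are therefore independent standard exponentials. Summing gives $(Y^{(n)})^2\sim2\sigma^2n$, and hence $\log t_n\sim n$.

Each round of epoch $n$ sets a record with probability at most $\bar\Phi((Y^{(n)}-\max F)/\sigma)=e^{-n+o(n)}$. Given the history at its start, the epoch is thus shorter than $e^{(1-\varepsilon)n}$ with probability at most $e^{-\varepsilon n+o(n)}$. Apply (BC).

(b) Given $\mathcal G_t$, the record probability is at most $t^{-1+o(1)}$. This is summable over the inaccurate rounds, of which there are $O(\sqrt T)$ up to time $T$. Apply (BC).

(c) Apply (2) at a maximizer of $F$ on $Q^{(n)}$. For each $\varepsilon>0$, this gives $q_n(F\le\max_{Q^{(n)}}F-2\varepsilon)\le C_\varepsilon e^{-\varepsilon\beta_n}$, which is summable. ∎

The next two lemmas locate the limit of the incumbent.

**Lemma 4.** *Call $n$ ordinary if $Q^{(n)}$ is the ACTS cone or $\mathcal X$. Almost surely:*

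- *(a) if $b$ is not a critical value, then for all large ordinary $n$, $F(z^{(n)})\ge b$ implies $F(z^{(n+1)})\ge b$;*
- *(b) if all large $n$ are ordinary, then $z_t$ converges to a critical point.*

*Proof.* Let $K$ be a compact set without critical points. There is $\delta>0$ such that each $x\in K$ has a coordinate $j$ with $x_j\in[\delta,1-\delta]$ and $|\partial_jF(x)|\ge\delta$.

Suppose $z^{(n)}\in K$, with $n$ large and ordinary. By accuracy, $Q^{(n)}$ contains a segment of length $\delta$ from $z^{(n)}$ in the ascending direction of that coordinate. Lemma 3(c) gives
$$F(z^{(n+1)})\ge F(z^{(n)})+c_K.\tag{4}$$
It also gives $F(z^{(n+1)})\ge F(z^{(n)})-o(1)$ along all ordinary $n$. Taking $K=F^{-1}[b,b+\varepsilon]$ with small $\varepsilon$ proves (a).

In case (b), part (a) forces $F(z^{(n)})$ to converge. By (4), all accumulation points are critical. They share one value, so there is only one. ∎

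**Lemma 5.** *Almost surely, for every rational $b>\limsup_tF(z_t)$,*
$$\sum_t\Pr(F(x_{t+1})\ge b\mid F,\mathcal D_t)\,\frac{\log^2t}{t}<\infty.\tag{5}$$
*For ACTS under (P), $\partial_jF(z_\infty)$ almost surely points outward for all $j\notin I(z_\infty)$.*

*Proof.* Almost surely $\max_{i\le t}\xi_i\le\sqrt{2\log t}+o(1)$. Hence eventually $Y_t\le b+\sigma(\sqrt{2\log t}-\varepsilon)$ for some $\varepsilon>0$. A late query with $F\ge b$ then sets a record with probability at least $\bar\Phi(\sqrt{2\log t}-\varepsilon)\ge(\log t)^2/t$. Only finitely many such records occur, so (BC) gives (5).

For the second claim, let $p_t=\Pr(s_{t,j}=1\mid\mathcal D_t)$. By posterior matching (Russo and Van Roy, 2014), $p_t=\Pr(\partial_jF(z_t)>0\mid\mathcal D_t)$. Thus the sum
$$\sum_{t\ge2}t^{-1}\mathbf 1\{\partial_jF(z_t)>0,\ p_t\le\log^{-2}t\}$$
has expectation at most $\sum_{t\ge2}1/(t\log^2t)$ and is almost surely finite.

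Suppose $z_{\infty,j}=0$ and $\partial_jF(z_\infty)>0$. Choose $h>0$ and a rational $b$ with $F(z_\infty+he_j)>b>F(z_\infty)$. When $s_{t,j}=1$ and $t$ is large, the cone contains $z_t+he_j$. So (2) and (5) give $\sum_tp_t\log^2t/t<\infty$. The two finite sums together imply $\sum_t1/t<\infty$, a contradiction. The case $z_{\infty,j}=1$ is symmetric. ∎

We now turn to the main step. For $J\subseteq\mathbb N$, define the *lower density* as
$$\inf_{0<\varepsilon\le1}\ \liminf_{N\to\infty}\frac{|J\cap[N,(1+\varepsilon)N]|}{\varepsilon N}.$$
The *upper density* is defined with $\sup$ and $\limsup$. Put $\rho_n=n^{-1/4}$.

**Lemma 6.** *Run ACTS. Let $z^*$ be a critical point with $I=I(z^*)\ne\emptyset$, at which $\partial_jF$ points outward for all $j\notin I$. Almost surely on $\Omega=\{z_t\to z^*\}$:*

- *(a) there is a set $J$ of positive lower density such that, for $n\in J$, in every accurate round of epoch $n$ the cone contains the $\rho_n$-neighbourhood of $z^*$ within its face;*
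- *(b) every element of $\{\pm1\}^I$ equals $s_I^{(n)}$ for infinitely many $n$;*
- *(c) $z^*$ maximizes $F$ over its face.*

*Proof.* Let $m=|I|$ and let $A$ be the complement of $I$. Reflect coordinates so that $z^*_A=0$. Write $x=(u,z_I^*+v)$, with $(u_n,v_n)$ corresponding to $z^{(n)}$. Put
$$G(v)=F(0,z_I^*+v)-F(z^*),\qquad H=\nabla^2G(0),\qquad\omega_n=v_n/\rho_n.$$
Let $\Sigma$ be the set of $s\in\{\pm1\}^I$ such that $G\le0$ on the orthant $\{s_jv_j\ge0,\ j\in I\}$ of the face.

*Step 1: reduction to a Gibbs law on the face.* The zero set of $G$ is null, because $G$ has finitely many critical points. So for some $\varepsilon_0>0$, we have $G\le-3\varepsilon_0$ on three quarters of each orthant $s\in\Sigma$. Let $W=\{x\in\mathcal X:\|x-z^*\|_\infty\le\delta\}$, with $\delta$ so small that:

- on $W$, $F\ge F(z^*)-\varepsilon_0$ and $\partial_jF\le-c$ for $j\in A$;
- the cube $\|v\|_\infty\le\delta$ lies in the open face, and $\|\nabla G(v)\|_\infty\ge c_0\|v\|$ on it;
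- if $z\in W$, $s_A=-\mathbf 1$ and $s_I\in\Sigma$, then $F\le F(z^*)-2\varepsilon_0$ on half of $Q(z,s)$.

In every late accurate round with such a cone,
$$\Gamma_t\ge1/2\quad\text{on }Q_t\cap W.\tag{6}$$

Fix a large deterministic $n_0$. Call $n\ge n_0$ *settled* if the following $\mathcal R_n$-measurable conditions hold:

- round $t_n$ is accurate, $t_n\ge e^{n/2}$, $\sqrt n\le\sigma\beta_n\le2\sqrt n$, and $\|z^{(n)}-z^*\|_\infty\le\delta/2$;
- $s_A^{(n)}=-\mathbf 1$, $s_I^{(n)}\in\Sigma$, and $q_n(W)\ge1/2$.

On $\Omega$, all large $n$ are settled. The first line follows from Lemma 3. A positive sign in a coordinate $j\in A$ would make side $j$ long and contradict accuracy. A sign vector outside $\Sigma$ would put in $Q^{(n)}$ a point with $F\ge F(z^*)+c$, contradicting Lemma 3(c). Finally, (BC) gives $q_n(W)\to1$.

For settled $n$, equations (1) and (6) and Lemma 3 show that
$$q_n(x)\asymp e^{\beta_nF(x)}\Big/\int_{Q^{(n)}\cap W}e^{\beta_nF}\qquad\text{on }Q^{(n)}\cap W.$$
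The right side decreases in each $u_j$. So $u_{n+1,j}\le u_{n,j}/2$ with conditional probability at least $c$, and $u_{n+1,j}\le u_{n,j}$ always. By (LLN), $u_n$ decays exponentially on $\Omega$. We may therefore add $\|u_n\|\le1/n$ to the definition of settled.

Let $P_n$ be the set of $v$-coordinates of $Q^{(n)}\cap W$. For settled $n$ and $E\subseteq P_n$, we obtain
$$\Pr(z^{(n+1)}\in W,\ v_{n+1}\in E\mid\mathcal R_n)\asymp\frac1{Z_n}\int_Ee^{\beta_nG},\qquad Z_n=\int_{P_n}e^{\beta_nG}.\tag{7}$$
Note also that $\beta_n\rho_n^2\asymp1$.

*Step 2: a lower bound on $Z_n$.* We claim that, for some $a>0$ and all settled $n$,
$$Z_n\ge c\rho_n^m\exp\big(\beta_n(G(v_n)+2a\|v_n\|^2)\big).\tag{8}$$
Put $r=\|v_n\|$. If $r\le\rho_n$, integrate over the cube of side $\rho_n$ in $P_n$ with corner $v_n$. On this cube $\beta_n|G|\le C$, which suffices.

If $r>\rho_n$, choose $j$ with $|\partial_jG(v_n)|\ge c_0r$. The sampled derivative differs from $\partial_jG(v_n)$ by at most $t_n^{-\alpha_0}+C/n=o(\rho_n)$, so it has the same sign. Consider the cube of side $\kappa^2\rho_n$ with corner $v_n+\kappa rs_j^{(n)}e_j$, extending in the direction $s_I^{(n)}$. For small fixed $\kappa$ it lies in $P_n$. Taylor's theorem gives $G\ge G(v_n)+(c_0\kappa-C\kappa^2)r^2$ on it. This proves (8) with $a=c_0\kappa/4$.

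*Step 3: the incumbent stays on the scale $\rho_n$.* Let $V(v)=G(v)+a\|v\|^2$. If $n$ is settled and $z^{(n+1)}\in W$, set
$$\Delta_n=\beta_n\big(V(v_n)+a\|v_n\|^2-V(v_{n+1})\big)_+.$$
Otherwise set $\Delta_n=0$. By (7) and (8), for settled $n$ and $y>0$,
$$\Pr(\Delta_n>y\mid\mathcal R_n)\le C\rho_n^{-m}e^{-y}\int_{\mathbb R^m}e^{-a\beta_n\|v\|^2}dv\le Ce^{-y}.$$
On $\Omega$, for large $n$,
$$a\|v_n\|^2\le V(v_{n+1})-V(v_n)+\Delta_n/\beta_n.$$
Sum over $N\le n\le(1+\varepsilon)N$. Since $V$ is bounded, (LLN) gives
$$\sum_{N\le n\le(1+\varepsilon)N}\|\omega_n\|^2\le C\sqrt N+C\varepsilon N+o(N).$$
Hence $\{n:\|\omega_n\|>K\}$ has upper density at most $C/K^2$. By (LLN), the set of $n$ with $\Pr(\|\omega_{n+1}\|>K\mid\mathcal R_n)>1/4$ has upper density at most $4C/K^2$. For the other settled $n$, equation (7) and $q_n(W)\ge1/2$ give $1/4\le C_K\rho_n^m/Z_n$.

Call $n$ *$K$-tight* if it is settled, $\|\omega_n\|\le K$ and $Z_n\le K\rho_n^m$. We have shown that, on $\Omega$, the indices that are not $K$-tight have upper density at most a deterministic $\eta(K)$, with $\eta(K)\to0$. For a fixed ball $B\subset\mathbb R^m$, equation (7) gives
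$$\Pr(\omega_{n+1}\in B\mid\mathcal R_n)\ge c(K,B)>0\quad\text{if $n$ is $K$-tight and }\rho_{n+1}B\subseteq P_n.\tag{9}$$

*Step 4: each orthant in $\Sigma$ contains a point with reversed gradient.* For $s\in\Sigma$, let $S=\operatorname{diag}(s)$ and $\tilde H=-SHS$. Since $G\le0$ on the orthant, $y^\top\tilde Hy\ge0$ for all $y\ge0$. We claim that some $y>0$ has $\tilde Hy>0$, coordinatewise.

Otherwise Ville's theorem of the alternative gives a nonzero $y\ge0$ with $\tilde Hy\le0$. Then $y^\top\tilde Hy=0$, so $y$ minimizes the quadratic form on the nonnegative orthant. First-order optimality gives $\tilde Hy\ge0$. Thus $\tilde Hy=0$, contradicting nonsingularity.

The vector $h_s=Sy$ therefore satisfies $\operatorname{sign}h_s=s$ and $\operatorname{sign}(Hh_s)=-s$.

*Step 5: two moves reach any sign vector.* Fix $K\ge1$ with $\eta(K)<1/2$. For $s\in\Sigma$, let $B_s$ be a closed unit ball around a large multiple of $h_s$. Choose the multiple so that every $\omega\in B_s$ has $s_j\omega_j\ge2K$ for all $j$ and $\operatorname{sign}(H\omega)=-s$.

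If $n$ is large and $K$-tight with $s_I^{(n)}=s$, then $\rho_{n+1}B_s\subseteq P_n$. By (9) and (LLN), the set $J=\{n:\omega_n\in\bigcup_{s\in\Sigma}B_s\}$ has positive lower density.

For bounded $\omega_n$,
$$\nabla_IF(z^{(n)})=\rho_n(H\omega_n+o(1)).\tag{10}$$
The error in an accurate round of epoch $n$ is at most $e^{-\alpha_0n+o(n)}=o(\rho_n)$. So if $n$ is large and $\omega_n\in B_s$, every such round has $s_{t,I}=-s$. Its cone contains all points $(0,z_I^*+v)$ with $\|v\|_\infty\le\rho_n$. Discarding finitely many elements of $J$ proves (a).

Now fix any $s'\in\{\pm1\}^I$. Since $H$ is invertible, there is a closed ball $B'\subset[-1,1]^m$ on which $\operatorname{sign}(H\omega)=s'$. For a large integer $K'$, the $K'$-tight elements of $J$ have positive lower density. For the large ones among them, $\rho_{n+1}B'\subseteq P_n$. By (9) and (BC), $\omega_n\in B'$ infinitely often, and (10) gives (b).

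Since $s_I^{(n)}\in\Sigma$ for all large $n$, part (b) forces $\Sigma=\{\pm1\}^I$. This is (c). ∎

The last lemma lets us alter finitely many rounds when proving that an event has positive probability.

**Lemma 7.** *Fix $F$ and an event $E$ determined by the data sequence. Suppose that under some box rule, with positive probability, $E$ occurs and the rule departs from ACTS in only finitely many rounds. Then $E$ has positive probability under ACTS.*

*Proof.* For some $T$, the event $E$ has positive probability under the hybrid that follows the rule before round $T$ and follows ACTS afterwards.

Under ACTS, every sign vector has positive probability given $\mathcal D_t$, because the posterior gradient is nondegenerate. By (1), $x_{t+1}$ then has an almost everywhere positive density given $\mathcal D_t$. Under the hybrid it also has a density, and the noise law is the same. So the hybrid law of $\mathcal D_T$ is absolutely continuous with respect to its ACTS law. The later transitions coincide. ∎

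With these lemmas we can prove the theorem.

**Proof of Theorem 1.**

*Part 1.* Convergence is Lemma 4(b). Under (P), Lemmas 5 and 6(c) show that the limit is terminal. For a vertex, Lemma 5 suffices.

*Part 2.* At an interior point the outward condition is vacuous, so Lemma 6(c) gives $z_\infty=x^*$. Every open subset of $\mathcal X$ contains a closed ball inside one open orthant at $x^*$. By Lemma 6(b), infinitely many cones contain this ball. Equation (2) and (BC) show that it is queried, so the queries are dense.

For the upper bound on the distance, fix $\varepsilon<1/6$. For large $T$, the set $J$ contains some $n\in[(1-2\varepsilon)\log T,(1-\varepsilon)\log T]$. By Lemmas 2 and 3(a), epoch $n$ ends before $T$ and has at least $T^{1-3\varepsilon}$ accurate rounds.

In each of these rounds, the cone contains the ball $B_T$ of radius $T^{-(1-4\varepsilon)/d}$ around $x^*$. By (1) and (6), $w_t\ge2^{1-M}$ on $B_T$. Thus
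$$\sum_{t<T}\Pr(x_{t+1}\in B_T\mid\mathcal G_t)\ge cT^\varepsilon.$$
The indicator that $B_T$ has not yet been hit, multiplied by the exponential of the partial sum, is a supermartingale. So the probability that this inequality holds without a hit is at most $e^{-cT^\varepsilon}$. This is summable in $T$, so for all large $T$ the ball $B_T$ is hit by time $T$.

For the lower bound, $|Q_t|$ is eventually bounded below, so $w_t\le C$. By (BC), $\|x_t-x^*\|\ge t^{-(1+\varepsilon)/d}$ for all large $t$. Also, no query equals $x^*$. Letting $\varepsilon\downarrow0$ gives the distance rate. Regularity gives $F(x^*)-F(x)\asymp\|x-x^*\|^2$ on $\mathcal X$, and the regret rate follows.

*Part 3.* Let $z^*\in\mathcal S(F)$, with coordinates as in Lemma 6. Here $I$ or $A$ may be empty. Choose a rational box $U=[0,\delta]^A\times U_I$, with $\delta\le1/2$, that is a neighbourhood of $z^*$ in $\mathcal X$. Make it small enough that it contains no other critical point and that $\partial_jF<0$ on $U$ for $j\in A$.

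By regularity, $z^*$ is the only maximizer on its face. After shrinking $\delta$, there is thus a noncritical $b<F(z^*)$ such that $F<b$ on $([0,\delta]^A\times[0,1]^I)\setminus U$. Choose a rational box $U'\subseteq U\cap\{F>b\}$.

Consider the rule that follows ACTS when $z_t\in U$ and uses $Q_t=U'$ otherwise. There are countably many such rules, so the lemmas hold for all of them outside one null set of objectives.

If $z^{(n)}\notin U$, then $z^{(n+1)}\in U\cap\{F\ge b\}$. If $n$ is large and $z^{(n)}$ lies in this last set, accuracy gives $s_A^{(n)}=-\mathbf 1$, and Lemma 4(a) gives $F(z^{(n+1)})\ge b$. Then $z^{(n+1)}$ lies in the same set.

The rule therefore departs from ACTS only finitely often, and $z_t\to z^*$ by Lemma 4(b). Apply Lemma 7. ∎

**Proof of Corollary 1.** By Lemma 4(b), $z_t$ converges. Suppose $F(z_\infty)<b<F(x^*)$ with $b$ rational. By (2), $\Pr(F(x_{t+1})\ge b\mid F,\mathcal D_t)\ge c$ for $t\in R$. This contradicts (5). ∎

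## B FAILURE OF CONSISTENCY AT A VERTEX

**Theorem 2.** *Assume C1–C3 and (P), with the squared exponential kernel and $d\ge2$. For almost every $F$ and each vertex that locally maximizes $F$, with positive probability all accumulation points of the queries lie on the edges through that vertex. Consequently, under the joint law of $F$ and the run,*
$$\Pr\Big(\inf_t\|x_t-x^*\|>0\Big)>0.$$

We construct a box rule that stays near the edges, and show that it departs from ACTS only finitely often.

Take the vertex to be $0$, so that $g=\nabla F(0)$ has negative entries. Choose a rational $\delta\le1/2$ such that all $\partial_jF$ are negative on $U=[0,\delta]^d$. The rule is:

- If $z_t\notin U$, query a uniform point of $U$.
- If $z_t\in U$ and $s_t$ has a positive entry, keep the first positive entry and set all others to $-1$. Use the resulting cone with $M$ candidates. Call this a *flip round*.
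- Otherwise use the cone $[0,z_t]$. Take $M$ candidates if all partial derivatives of $f_t$ are negative throughout it, and one candidate if not.

The next three lemmas hold almost surely under this rule.

**Lemma 8.** *At most $T^{o(1)}$ of the first $T$ rounds are flip rounds, and $\|z_t\|\le t^{-1+o(1)}$.*

*Proof.* A flip round has the wrong derivative sign along a side of length at least $1/2$. So for each $\alpha$, late flip rounds are not $\alpha$-accurate. Lemma 2 gives the count.

By Lemma 3(b), only finitely many flip rounds set records. Hence eventually $z^{(n)}\in U$ and $Q^{(n)}=[0,z^{(n)}]$. Both factors in (3) are then nonincreasing in every coordinate. Given $\mathcal R_n$, the variable $\log(z_j^{(n)}/z_j^{(n+1)})$ therefore stochastically dominates a standard exponential. Truncation and (LLN) give $z_j^{(n)}\le e^{-n+o(n)}$. Now use Lemma 3(a). ∎

Let $\tau_{t,j}^2$ be the posterior variance of $\partial_jf(0)$. It is nonincreasing in $t$. The posterior standard deviation of $\partial_jf(z_t)-\partial_jf(0)$ is $O(\|z_t\|)$.

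**Lemma 9.** *For each $j$, $\partial_j\mu_t(z_t)\to g_j$ and $\tau_{t,j}^2\le(1+o(1))\,g_j^2/(2\log t)$.*

*Proof.* Let $p_{t,j}=\Pr(\partial_jf_t(z_t)>0\mid\mathcal D_t)$. By Lemma 8 and (BC),
$$\sum_{t\le T}p_{t,j}\le T^{o(1)}.\tag{11}$$
Under the joint law, $\partial_j\mu_t(0)=\mathbb E[g_j\mid\mathcal D_t]$ converges. Also, $\|\mu_t\|_{C^2}\le\mathbb E[\|F\|_{C^2}\mid\mathcal D_t]$ is almost surely bounded. So $\partial_j\mu_t(z_t)$ has the same limit.

If $\tau_{t,j}$ did not tend to zero, $p_{t,j}$ would stay bounded below, contradicting (11). Thus $\operatorname{Var}(g_j\mid\mathcal D_\infty)=0$ on the runs considered, and the limit is $g_j$.

Suppose $\tau_{T,j}^2\ge(1+\varepsilon)g_j^2/(2\log T)$ for infinitely many $T$. For these $T$ and all $t\in[T/2,T]$, monotonicity gives $p_{t,j}\ge T^{-1/(1+\varepsilon)+o(1)}$. This again contradicts (11). ∎

**Lemma 10.** *There is a random $\varrho\in[0,1)$ such that, for all large $t$ and all $i\ne j$, the posterior correlation of $\partial_if(0)$ and $\partial_jf(0)$ is at most $\varrho$.*

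*Proof.* For a bounded linear functional $\Lambda$, the posterior variance is
$$\operatorname{Var}_t(\Lambda f)=\sup_{0\ne h\in\mathcal H}\frac{(\Lambda h)^2}{\mathcal E_t(h)},\qquad\mathcal E_t(h)=\|h\|_{\mathcal H}^2+\sigma^{-2}\sum_{l\le t}h(x_l)^2.$$
If $x_l$ comes from a flip round, let $\bar x_l$ be its projection onto the axis of the retained coordinate. Otherwise let $\bar x_l=0$. Lemma 8 gives $\sum_l\|x_l-\bar x_l\|^2<\infty$. Every $h$ is $C\|h\|_{\mathcal H}$-Lipschitz. Hence $\mathcal E_t$ is comparable, uniformly in $t$, to the form $\bar{\mathcal E}_t$ built from the $\bar x_l$.

With lengthscales $\ell_j$, put $\phi(x)=\exp(-\sum_jx_j^2/2\ell_j^2)$. The monomials multiplied by $\phi$ form an orthogonal basis of $\mathcal H$. Let $\tilde h$ be the orthogonal projection of $h$ onto the closed span of $\{x_j^r\phi:r\ge1\}$. Then:

- $\tilde h$ vanishes on $\{x_j=0\}$;
- $\tilde h=h-h(0)\phi$ on the $j$-th axis;
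- $\nabla\tilde h(0)=\partial_jh(0)\,e_j$.

Thus $\tilde h(\bar x_l)^2\le2h(\bar x_l)^2+2h(0)^2$. For large $t$, at least half of $\bar x_1,\dots,\bar x_t$ equal $0$. So $\bar{\mathcal E}_t(\tilde h)\le6\bar{\mathcal E}_t(h)$, and $\mathcal E_t(\tilde h)\le C'\mathcal E_t(h)$ for a finite random $C'\ge1$.

Testing the variational formula with $\tilde h$ gives, for every real $\lambda$,
$$\operatorname{Var}_t\big(\partial_jf(0)-\lambda\,\partial_if(0)\big)\ge\tau_{t,j}^2/C'.$$
Minimizing over $\lambda$ bounds the squared correlation by $1-1/C'$. ∎

**Proof of Theorem 2.** For large $t$ we have $z_t\in U$, and the rule can depart from ACTS in only two ways.

First, two entries $i\ne j$ of $s_t$ may be positive. Then $\partial_if_t(z_t)/|g_i|+\partial_jf_t(z_t)/|g_j|>0$. Given $F$ and $\mathcal D_t$, this variable is normal. By Lemmas 8–10, its mean is $-2+o(1)$ and its variance is at most $(1+\varrho+o(1))/\log t$. It is positive with probability at most
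$$t^{-2/(1+\varrho)+o(1)},$$
which is summable.

Second, a partial derivative may be negative at $z_t$ but not throughout $[0,z_t]$. By Lemmas 1 and 8, for large $t$ this requires $|\partial_jf_t(z_t)|\le t^{-1/2}$. By Lemma 9, the conditional density of $\partial_jf_t(z_t)$ on this interval is at most $t^{-1+o(1)}$. These probabilities are summable too.

By (BC), there are finitely many departures. By Lemma 8, the distance from $x_t$ to the edges through $0$ tends to zero. Lemma 7 proves the first claim.

Finally, consider the functions that have all $\partial_jF(0)<0$ and whose maximum exceeds their maximum on $\partial\mathcal X$. They form a nonempty open subset of $C^1(\mathcal X)$. The space $\mathcal H$ contains every polynomial multiplied by $\phi$, so it is dense in $C^1(\mathcal X)$, and this subset has positive prior probability. For such $F$, the maximizer lies on no edge, since $d\ge2$. Almost surely no query equals $x^*$, and the second claim follows. ∎

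## C ACTS ON A FINITE NET

We use assumptions A1–A6 as Fan and Pleiss do in their proof. The objective and the noise are bounded, and all queries lie in a finite $\epsilon$-net $\mathcal X_\epsilon$. Each of the finitely many cones carries a candidate law with full support on its net points. The values on the net and the gradient at any one net point are jointly nondegenerate under the prior. The argument below rearranges the ingredients of their Lemmas 2–4.

**Proof of Proposition 1.** Let $O$ be the set of observed points and $\bar y$ the vector of average observations. Then $\|\mu_t\|_{\mathcal H}^2\le\bar y^\top K_O^{-1}\bar y$, which is bounded uniformly over histories. The posterior variances are also bounded. So for some fixed $R_0$, we have $\max_{\mathcal X_\epsilon}|f_t|\le R_0$ with conditional probability at least $1/2$.

Given the values of $f_t$ on the net, the law of $\nabla f_t(z_t)$ depends on the data only through $z_t$. It is normal, with mean linear in those values and one of finitely many nonsingular covariances. Every sign vector therefore has probability at least $c>0$, uniformly over histories.

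For each $x\in\mathcal X_\epsilon$, some sign vector gives a cone containing $x$. In that cone, all $M$ candidates equal $x$ with probability at least $c'>0$. Take $p=cc'$. ∎
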